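\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{Mean cycle time of a battery swapping and charging station\\ with random charging times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tropical model of a battery swapping and charging station that holds $m$ battery packs. For a mean interarrival time $a$, a constant swapping time $b$ and a constant charging time $c$, Krivulin and Garg showed that the mean cycle time equals $\max(a,b,(b+c)/m)$. We let the charging time be random, which leads to products of irreducible random max-plus matrices of order $m$. The mean cycle time is found in closed form, for every $m$, for a family of charging time distributions that contains all two-point distributions. From this solution, we obtain the exact set of values that the mean cycle time can take when only the mean and the range of the charging time are known. We then allow both times to have arbitrary distributions with finite variances. For small fluctuations and $c>(m-1)b$, the leading correction to the term $(b+c)/m$ is shown to be $(m-1)\sigma^{2}/(m(c-(m-1)b))$, where $\sigma^{2}$ is the variance of the sum of the two times. For bounded times, the error estimate is uniform in $m$ and sharp up to a logarithm. An application to the choice of the number of packs is given.
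\end{abstract}

\section{Introduction}

A battery swapping and charging station (BSCS) replaces the depleted battery pack (BP) of an electric vehicle (EV) with a charged one, and recharges the removed BP for later use. Its capacity depends on how fast a limited stock of BPs can circulate. Since BPs come back with different residual charges, the charging time varies, and it is natural to ask how much capacity this variation costs. The effect of such variation on operating cost has recently been examined numerically by Cheng and Yao \cite{ChengYao}.

Krivulin and Garg \cite{KG} described a BSCS by a linear equation of tropical (max-plus) algebra. For a station with $m$ BPs, mean interarrival time $a$, and constant swapping and charging times $b$ and $c$, they proved that the mean cycle time is
\begin{equation}\label{E-KG}
\lambda=\max(a,b,(b+c)/m).
\end{equation}
They proposed random charging times as a subject for further research.

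The general theory does not settle this case. By theorems of Baccelli \cite{Baccelli} and Merlet \cite{Merlet}, the Lyapunov exponent of a block triangular system is the largest of the exponents of its diagonal blocks. In \cite{KG}, the block of order $m$ is constant and its exponent is a spectral radius. With random charging times, this block is random and irreducible. Closed forms for random matrices are known mainly in order two and for special types, such as triangular and rank-one matrices \cite{Krivulin}. Otherwise, one uses bounds \cite{BCOQ} or solves a Markov chain for each instance \cite{Resing}. The same block describes a server that visits $m$ stations cyclically. Park, Park and Foley \cite{PPF} solved cases with $m=2$, and Dorsman, Perel and Vlasiou \cite{DPV} gave a Markov chain description for general $m$ and exponential times.

In this paper, we extend \eqref{E-KG} in three ways, each for every $m\geq2$.
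\begin{enumerate}[(1)]
\item We find $\lambda$ in closed form for a family of charging time distributions that includes all two-point distributions (Theorem~\ref{T-exact}).
\item We determine the set of values of $\lambda$ over all charging time distributions with a given mean and range. It is an explicit interval with left end \eqref{E-KG} (Theorem~\ref{T-range}).
\item For general swapping and charging times, we show that \eqref{E-KG} is the first term of an expansion in the size of the fluctuations. When $c>(m-1)b$, the next term depends only on the means and one variance (Theorem~\ref{T-var}).
\end{enumerate}

To our knowledge these results are new, but the methods have precedents in directed percolation on the plane. The solvable distributions are those of Sepp\"al\"ainen \cite{Sepp} and Martin \cite{Martin09}, and identity \eqref{E-Burke} below is a form of the Burke property in \cite{Martin09}. We show that it still gives a product form when the plane is wound into a helix of circumference $m$, which is the geometry of the BSCS. The third result is a finite-$m$ counterpart of Martin's universality theorem near an axis \cite{Martin04}, and its proof uses strong approximation in the manner of \cite{GW,BM}. For $m=2$, the problem is closely related to the random field Ising chain. There, two-point disorder was treated by Derrida, Vannimenus and Pomeau \cite{DVP}, and a variance law was proved by Collin \cite{Collin}.

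The paper proceeds as follows. Section~\ref{S-model} describes the model, and Section~\ref{S-algebra} gives the algebraic background. Lyapunov exponents are evaluated in Section~\ref{S-systems} and applied to the station in Section~\ref{S-appl}. Section~\ref{S-example} contains an example, and Section~\ref{S-concl} concludes.

\section{Battery Swapping and Charging Station Model}\label{S-model}

\subsection{Recurrence Equations}

The station has one swapping unit and $m\geq2$ BPs, all of which can be charged at once. As in the equations of \cite{KG}, BPs are issued in the order in which they were put on charge. The alternative of issuing the BP that is ready first is considered in Section~\ref{S-first}.

Let $x(k)$ and $y(k)$ be the arrival and departure epochs of the $k$th EV. Denote by $\alpha_k$ its interarrival time, by $\beta_k$ its swapping time, and by $\gamma_k$ the charging time of the BP it receives. With $x(k)=y(k)=0$ for $k\leq0$, we have
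\begin{equation}\label{E-model}
\begin{aligned}
x(k)&=x(k-1)+\alpha_k,\\
y(k)&=\max(x(k),\,y(k-1),\,y(k-m)+\gamma_k)+\beta_k.
\end{aligned}
\end{equation}
All times are nonnegative. The $\alpha_k$ are independent and identically distributed (i.i.d.) with finite mean $a$. The pairs $(\beta_k,\gamma_k)$ are i.i.d.\ copies of a pair $(\beta,\gamma)$ with finite means $b>0$ and $c>0$. No other independence is assumed. The model of \cite{KG} is the case $\beta=b$, $\gamma=c$.

\subsection{Performance Measure}

The mean cycle time is
\[
\lambda=\lim_{k\to\infty}y(k)/k.
\]
We write $\mu$ for the same limit in the saturated station, where $x(k)=0$ for all $k$. Both limits exist with probability one (w.p.\,1), as shown in Lemma~\ref{L-sat}.

\section{Elements of Tropical Algebra}\label{S-algebra}

Max-plus algebra is the set $\mathbb{R}\cup\{-\infty\}$ with the operations $\oplus=\max$ and $\otimes=+$, which extend to matrices by the usual rules. The norm $\|\bm{A}\|$ of a matrix or vector is its largest entry, and $\|\bm{A}\otimes\bm{B}\|\leq\|\bm{A}\|+\|\bm{B}\|$. All scalar formulas below use ordinary arithmetic, and $x^{+}=\max(x,0)$.

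Given real numbers $U_k$ and $V_k$, consider the equation
\begin{equation}\label{E-t}
t(k)=\max(t(k-1)+U_k,\ t(k-m)+V_k),\qquad t(k)=0\quad(k\leq0).
\end{equation}
The vector $\bm{t}(k)=(t(k),\ldots,t(k-m+1))^{T}$ satisfies $\bm{t}(k)=\bm{A}(k)\otimes\bm{t}(k-1)$, where
\[
\bm{A}(k)=\begin{pmatrix}U_k&&&V_k\\0&&&\\&\ddots&&\\&&0&\end{pmatrix}
\]
and blank entries equal $-\infty$. In particular, $\|\bm{t}(k)\|=\|\bm{A}(k)\otimes\cdots\otimes\bm{A}(1)\|$.

A \emph{path} to $k$ is a sequence of integers $k_0\leq0<k_1<\cdots<k_l=k$ whose steps have length $1$ (\emph{short} steps) or $m$ (\emph{long} steps). A step that ends at $j$ has weight $U_j$ if it is short and $V_j$ if it is long. By induction, $t(k)$ is the largest total weight of a path to $k$. Also, if each initial value in \eqref{E-t} is changed by at most $s$, then so is each $t(k)$.

\section{Stochastic Dynamic Systems}\label{S-systems}

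\subsection{General Properties}

Let $(U_k,V_k)$ be i.i.d.\ copies of an integrable pair $(U,V)$. We have
\[
|t(k)|\leq\sum_{j=1}^{k}(|U_j|+|V_j|),\qquad
0\leq\|\bm{t}(k)\|-t(k)\leq\sum_{j=k-m+2}^{k}|U_j|\quad(k\geq m).
\]
Kingman's subadditive ergodic theorem \cite{Kingman}, applied to the norms of the matrix products, therefore shows that $t(k)/k$ converges w.p.\,1 and in mean to a finite constant. We denote this Lyapunov exponent by $\Lambda(U,V)$. The following properties are standard (cf.\ \cite{BCOQ}).

\begin{lemma}\label{L-basic}
The exponent $\Lambda$ is nondecreasing in both arguments, and:
\begin{enumerate}[(i)]
\item $\Lambda(dU+s,dV+ms)=d\Lambda(U,V)+s$ for constants $d\geq0$ and $s$;
\item $\Lambda(U+U',V+V')\leq\Lambda(U,V)+\Lambda(U',V')$;
\item $|\Lambda(U,V)-\Lambda(U',V')|\leq\E|U-U'|+\E|V-V'|$;
\item $\Lambda(0,V)=\Lambda(0,V^{+})$, which equals $V^{+}/m$ if $V$ is constant;
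\item $\Lambda(0,V)\leq\Lambda(0,V')$ if $\E\psi(V)\leq\E\psi(V')$ for all convex functions $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and (i)--(iii) follow by comparing the weights of each path. For (i), note that the total length of a path to $k$ lies between $k$ and $k+m-1$. If $U=0$, then $t(k-m)\leq t(k-1)$, so $V_k$ can be replaced by $V_k^{+}$. If also $V$ is constant, then $t(k)=\lceil k/m\rceil V^{+}$. This gives (iv). Finally, $t(k)$ is convex in each $V_j$, and (v) follows by replacing the $V_j$ one at a time in $\E t(k)$.
\end{proof}

\subsection{Exact Evaluation of the Lyapunov Exponent}

Fix $0<q<1$ and $0<\theta\leq1$, and put $p=1-q$. Let $\xi$ take values in $\{0,1,2,\ldots\}$ and have the Bernoulli--geometric distribution
\begin{equation}\label{E-xi}
\Prob(\xi\geq j)=q(1-\theta)^{j-1},\qquad j\geq1.
\end{equation}
For $\theta=1$, this means $\Prob(\xi=0)=p$ and $\Prob(\xi=1)=q$. We evaluate the function
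\[
f(h)=\Lambda(0,h-\xi),
\]
which vanishes for $h\leq0$ by Lemma~\ref{L-basic}(iv).

\begin{lemma}\label{L-integer}
For every integer $n\geq1$,
\begin{equation}\label{E-f}
f(n)=n\,\frac{N_m/m-qN_{m-1}/(m-1)}{N_m-qN_{m-1}},
\qquad
N_l=\sum_{j=1}^{l}\binom{l}{j}\binom{n-1}{j-1}\theta^{j}.
\end{equation}
\end{lemma}
\begin{proof}
Take $U_k=0$ and $V_k=n-\xi_k$. Before step $k$, record the state $(u_1,\ldots,u_{m-1},s)$, where
\[
u_i=t(k-m+i)-t(k-m+i-1),\qquad s=n-u_1-\cdots-u_{m-1}.
\]
By \eqref{E-t}, the next increment is $u_m=t(k)-t(k-1)=(s-\xi_k)^{+}$. With $v=s-u_m=\min(s,\xi_k)$, the next state is $(u_2,\ldots,u_m,u_1+v)$. The states thus form a Markov chain on the nonnegative integer $m$-vectors with sum $n$.

Put $\varphi(v)=\Prob(\xi=v)$. Let $K(u,v)$ be the probability that $s=u+v$ is split into the increment $u$ and the remainder $v$. It equals $\varphi(v)$ if $u>0$, and $\Prob(\xi\geq v)$ if $u=0$. Define
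\[
\nu(0)=1,\qquad g(0)=p,\qquad \nu(u)=g(u)=\theta\quad(u\geq1).
\]
Then
\begin{equation}\label{E-Burke}
g(u+v)K(u,v)=\nu(u)\varphi(v),\qquad u,v\geq0.
\end{equation}
Indeed, both sides equal $\theta\varphi(v)$ if $u>0$, and $p$ if $u=v=0$. For $u=0<v$, the identity reads $\theta\,\Prob(\xi\geq v)=\varphi(v)$, which follows from \eqref{E-xi}. Summing \eqref{E-Burke} over $u+v=s$ gives $g(s)=\sum_{u+v=s}\nu(u)\varphi(v)$.

Consider the measure $\pi(u_1,\ldots,u_{m-1},s)=\nu(u_1)\cdots\nu(u_{m-1})g(s)$. After one transition, the mass of the state $(u_2,\ldots,u_m,s')$ is
\begin{align*}
\sum_{u_1+v=s'}\nu(u_1)\cdots\nu(u_{m-1})\,g(u_m+v)K(u_m,v)
&=\nu(u_2)\cdots\nu(u_m)\sum_{u_1+v=s'}\nu(u_1)\varphi(v)\\
&=\nu(u_2)\cdots\nu(u_m)\,g(s').
\end{align*}
Hence $\pi$ is invariant. Keep $t(0)=0$ and draw the initial state from the normalized measure $\pi$, independently of the $\xi_k$. This changes $t(k)$ by at most $n$ and makes the increments identically distributed. It follows that $f(n)$ is the mean of $u_1$ under the normalized measure.

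The symmetric measure $\nu(u_1)\cdots\nu(u_l)$ on the nonnegative integer $l$-vectors with sum $n$ has mass $N_l$, as is seen by counting the vectors with $j$ positive entries. By symmetry, the integral of $u_1$ against it is $nN_l/l$. Since $g(s)=\nu(s)-q\mathbf{1}_{\{s=0\}}$, the measure $\pi$ is this measure for $l=m$, minus $q$ times this measure for $l=m-1$ placed on the set $\{s=0\}$. This yields \eqref{E-f}.
\end{proof}

The next lemma removes the restriction to integers.

\begin{lemma}\label{L-affine}
The function $f$ is affine on $[n,n+1]$ for every integer $n$.
\end{lemma}
\begin{proof}
Take $U_j=0$ and $V_j=h-\xi_j$. Call a subset of $\{1,\ldots,k\}$ separated if any two of its elements differ by at least $m$. These subsets are exactly the sets of ends of the long steps of paths to $k$. Hence $t(k)=\max_l(lh+G(l))$, where $G(l)$ is the maximum of $-\sum_{j\in I}\xi_j$ over separated sets $I$ of size $l$, for $0\leq l\leq\lceil k/m\rceil$.

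A standard uncrossing argument shows that $G$ is concave. Merge optimal sets of sizes $l-1$ and $l+1$ into a list $j_1\leq\cdots\leq j_{2l}$, keeping repetitions. Of any three consecutive entries, two come from the same set, so $j_{i+2}-j_i\geq m$. The entries in odd and in even positions therefore form two separated sets of size $l$, and $G(l-1)+G(l+1)\leq2G(l)$.

Since $G(0)=0$, we obtain $t(k)=\sum_{l\geq1}(h+G(l)-G(l-1))^{+}$. All values of $G$ are integers, so $t(k)$ is affine in $h$ on $[n,n+1]$. The same holds for the limit of $\E t(k)/k$.
\end{proof}

Suppose that $\theta=1$. Then $N_l=\binom{n+l-1}{n}$, so $N_{m-1}/N_m=(m-1)/(n+m-1)$, and \eqref{E-f} reduces to
\[
mf(n)=n-q+\frac{(m-1)pq}{n+(m-1)p}.
\]
This also holds for $n=0$. By Lemma~\ref{L-affine}, for $h=n+\tau$ with integer $n\geq0$ and $0\leq\tau<1$,
\begin{equation}\label{E-two}
f(h)=\frac{h-q}{m}+\frac{(m-1)pq}{m}\left(\frac{1-\tau}{n+(m-1)p}+\frac{\tau}{n+1+(m-1)p}\right).
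\end{equation}

In particular, let $Y=\pm\sigma$ with equal probabilities, where $\sigma>0$, and let $\kappa>0$. Lemma~\ref{L-basic}(i) gives $\Lambda(-\kappa,Y)=2\sigma f(h)-\kappa$ with $p=q=1/2$ and $h=(m\kappa+\sigma)/(2\sigma)$. Both denominators inside the parentheses in \eqref{E-two} differ from $m(\kappa+\sigma)/(2\sigma)$ by at most $1\leq m/2$. Therefore,
\begin{equation}\label{E-Y}
\frac{(m-1)\sigma^{2}}{m^{2}(\kappa+2\sigma)}\leq\Lambda(-\kappa,Y)\leq\frac{(m-1)\sigma^{2}}{m^{2}\kappa}.
\end{equation}

\subsection{Systems with General Distributions}

We now compare a general distribution with that of $Y$. We use Sakhanenko's theorem \cite{Sakhanenko} (see also \cite{Zaitsev}), which provides an absolute constant $C_0>0$ with the following property. Let $X_1,\ldots,X_\ell$ be independent and centered, and let $r>0$ satisfy $r\E[|X_i|^{3}e^{r|X_i|}]\leq\E X_i^{2}$ for all $i$. Then these variables can be constructed together with independent centered Gaussian variables $G_i$ of the same variances so that
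\begin{equation}\label{E-Sakh}
\E\exp\Big(C_0r\max_{j\leq\ell}\Big|\sum_{i\leq j}(X_i-G_i)\Big|\Big)\leq1+r\Big(\sum_{i\leq\ell}\E X_i^{2}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{L-compare}
There is an absolute constant $C_1$ with the following property. Let $X$ and $Y$ be centered, have the same positive variance, and satisfy $|X|,|Y|\leq\Delta$. Let $\ell\geq2$ be an integer and $\delta=C_1\Delta\log\ell$. Then, for all real $\kappa$,
\[
\Lambda(-\kappa-\delta,X)\leq\Lambda(-\kappa,Y)+\frac{\delta}{m\ell}.
\]
\end{lemma}
\begin{proof}
Inequality \eqref{E-Sakh} applies to i.i.d.\ copies of $X$ and of $Y$ with $r=1/(2\Delta)$, and its right side is at most $1+\sqrt{\ell}/2\leq\ell$. Join the two constructions along their Gaussian variables. With $z=(36/C_0)\Delta\log\ell$, Markov's inequality gives
\begin{equation}\label{E-bad}
\Prob\Big(\max_{j\leq\ell}\Big|\sum_{i\leq j}(X_i-Y_i)\Big|>z\Big)\leq2\ell e^{-C_0z/(4\Delta)}=2\ell^{-8}\leq\frac{1}{32\ell^{2}}.
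\end{equation}

Partition the positive integers into the $\ell$-element blocks
\[
I(i,j)=\{k:\ im\ell<k\leq(i+1)m\ell,\ k\equiv j\pmod m\},\qquad i\geq0,
\]
where $j$ matters only modulo $m$. Use an independent copy of the coupling on each block, with the elements of the block taken in increasing order. Each of the sequences $(X_k)$ and $(Y_k)$ is then i.i.d. Call a block bad if the event in \eqref{E-bad} occurs on it, and good otherwise.

Take a path from $k_0$ to $Lm\ell$ with $J$ short steps, and suppose that its long steps end in exactly $B$ distinct bad blocks. Divide the long steps into maximal runs of consecutive steps that end in one block. After the first run, a new run starts only after a short step or when the index $i$ increases. So there are at most $J+L$ runs. In the sum of $X_k-Y_k$ over the long steps, a run in a good block contributes at most $2z$. All runs in one bad block together contribute at most $2\Delta\ell$. Thus
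\begin{equation}\label{E-runs}
\sum_{\text{long}}(X_k-Y_k)\leq2z(J+L)+2\Delta\ell B.
\end{equation}

Next, we bound $B$ for all paths at once. A \emph{chain} consists of a residue $j_0$ modulo $m$ and a sequence $(i_1,j_1),\ldots,(i_n,j_n)$ of $n\geq1$ pairs of nonnegative integers that is nondecreasing in both coordinates. Call it bad if the blocks $I(i_s,j_0+j_s)$, $1\leq s\leq n$, are distinct and bad. By independence, this has probability at most $(32\ell^{2})^{-n}$. Put
\[
W=1+\sum_{\text{bad chains}}\exp\big(n-(i_n+j_n)/\ell\big).
\]
Summing over the increments of the two coordinates and using $1-e^{-1/\ell}\geq1/(2\ell)$, we get
\[
\E W\leq1+m\sum_{n\geq1}\left(\frac{e}{32\ell^{2}(1-e^{-1/\ell})^{2}}\right)^{n}\leq1+m\sum_{n\geq1}(e/8)^{n}<\infty.
\]
A long step that is preceded by $j$ short steps ends in a block $I(i,k_0+j)$. If $B\geq1$, the first visits of the path to its bad blocks therefore define a bad chain with $n=B$, $i_n<L$ and $j_n\leq J$. Hence $B\leq(J+L)/\ell+\log W$, which is also true when $B=0$.

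Choose $C_1=72/C_0+3$, so that $\delta\geq2z+2\Delta$. Then \eqref{E-runs} implies
\[
\sum_{\text{long}}X_k-(\kappa+\delta)J\leq\sum_{\text{long}}Y_k-\kappa J+\delta L+2\Delta\ell\log W.
\]
The variable $W$ is finite w.p.\,1 and depends neither on the path nor on $L$. We maximize over paths, divide by $Lm\ell$, and let $L\to\infty$.
\end{proof}

Unbounded variables are handled by a cruder estimate, which adapts the squaring argument behind Kingman's bound for the single-server queue.

\begin{lemma}\label{L-crude}
If $\E Z=0$, $\E Z^{2}<\infty$ and $\eta>0$, then $\Lambda(-\eta,Z)\leq\E Z^{2}/(2\eta)$.
\end{lemma}
\begin{proof}
Let $S_k=0$ for $k\leq0$, and for $k\geq1$ put
\[
S_k=\min(\eta,(S_{k-m}+Z_k)^{+}),\qquad R_k=(S_{k-m}+Z_k-\eta)^{+}.
\]
Since $Z_k\leq S_k-S_{k-m}+R_k$, a string of consecutive long steps weighs at most $\eta$ plus the sum of its $R_k$. Successive strings are separated by short steps of weight $-\eta$, and so $t(k)\leq\eta+R_1+\cdots+R_k$. Furthermore, $S_j^{2}+2\eta R_j\leq(S_{j-m}+Z_j)^{2}$, where $Z_j$ is independent of $S_{j-m}$. Hence $2\eta\E R_j\leq\E S_{j-m}^{2}-\E S_j^{2}+\E Z^{2}$. Summation gives $\E t(k)\leq\eta+k\E Z^{2}/(2\eta)$.
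\end{proof}

\begin{lemma}\label{L-small}
Let $U$ and $X$ be square integrable, with $\E X=0$ and $\E X^{2}=\sigma^{2}$. Let $\kappa>0$ and $Q=(m-1)\sigma^{2}/(m^{2}\kappa)$.
\begin{enumerate}[(i)]
\item There are absolute constants $\rho_0,C>0$ such that, if $|U|,|X|\leq\Delta$, $\sigma>0$ and $\rho=(\Delta/\kappa)\log(2+\kappa/\sigma)\leq\rho_0$, then $|\Lambda(U-\kappa,X)-Q|\leq C\rho Q$.
\item In all cases, $\Lambda(\varepsilon U-\kappa,\varepsilon X)=\varepsilon^{2}Q+o(\varepsilon^{2})$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $Y=\pm\sigma$ as in \eqref{E-Y}, and $\ell=\lceil(2+\kappa/\sigma)^{2}\rceil$ in Lemma~\ref{L-compare}. Then
\[
\sigma\leq\Delta\leq2\rho\kappa,\qquad\delta\leq3C_1\rho\kappa,\qquad\frac{\delta}{m\ell}\leq\frac{\delta\sigma^{2}}{m\kappa^{2}}\leq\frac{2\delta}{\kappa}Q.
\]
Choose $\rho_0$ small enough that these bounds force $\Delta+\delta\leq\kappa/2$. Monotonicity and Lemma~\ref{L-compare}, used in both directions, give
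\[
\Lambda(-\kappa-\Delta-\delta,Y)-\frac{\delta}{m\ell}\leq\Lambda(U-\kappa,X)\leq\Lambda(-\kappa+\Delta+\delta,Y)+\frac{\delta}{m\ell}.
\]
By \eqref{E-Y}, it follows that
\[
\frac{\kappa}{\kappa+\Delta+\delta+2\sigma}-\frac{2\delta}{\kappa}\leq\frac{\Lambda(U-\kappa,X)}{Q}\leq\frac{\kappa}{\kappa-\Delta-\delta}+\frac{2\delta}{\kappa}.
\]
Both bounds are $1+O(\rho)$ with absolute constants.

(ii) Fix $0<\eta<\kappa/2$. By Lemma~\ref{L-basic}(iii), truncating $\varepsilon U$ to $[-\eta,\eta]$ changes the exponent by at most
\begin{equation}\label{E-trunc}
\E(\varepsilon|U|-\eta)^{+}\leq\varepsilon^{2}\eta^{-1}\E[U^{2};\,|U|>\eta/\varepsilon]=o(\varepsilon^{2}).
\end{equation}
Up to this error, $\Lambda(\varepsilon U-\kappa,\varepsilon X)$ lies between $\Lambda(-\kappa-\eta,\varepsilon X)$ and $\Lambda(-\kappa+\eta,\varepsilon X)$. Write $X=X'+Z$ with $X'$ bounded and centered. Lemmas~\ref{L-basic}(ii) and~\ref{L-crude} give
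\begin{align*}
\Lambda(-\kappa+\eta,\varepsilon X)&\leq\Lambda(-\kappa+2\eta,\varepsilon X')+\varepsilon^{2}\E Z^{2}/(2\eta),\\
\Lambda(-\kappa-\eta,\varepsilon X)&\geq\Lambda(-\kappa-2\eta,\varepsilon X')-\varepsilon^{2}\E Z^{2}/(2\eta).
\end{align*}
By part (i), or trivially if $X'=0$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\Lambda(-\kappa\pm2\eta,\varepsilon X')=\frac{(m-1)\E[(X')^{2}]}{m^{2}(\kappa\mp2\eta)}.
\]
To finish, let $X'\to X$ in mean square, and then let $\eta\to0$.
\end{proof}

\section{Application to the Station Model}\label{S-appl}

\subsection{Tropical Representation of the Mean Cycle Time}

The arrival process separates from the rest of the system, as in \cite{Baccelli,Merlet}. We include a direct proof.

\begin{lemma}\label{L-sat}
The limits $\mu$ and $\lambda$ exist w.p.\,1, and
\[
\mu=\Lambda(\beta,\beta+\gamma),\qquad\lambda=\max(a,\mu).
\]
\end{lemma}
\begin{proof}
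The saturated station obeys \eqref{E-t} with $U_k=\beta_k$ and $V_k=\beta_k+\gamma_k$. Put $M_k=\max_{1\leq j\leq k}(x(j)+\beta_j-t(j))^{+}$. Induction in \eqref{E-model} gives
\[
\max(x(k),t(k))\leq y(k)\leq t(k)+M_k.
\]
Since $(x(j)+\beta_j-t(j))/j\to a-\mu$, we have $M_k/k\to(a-\mu)^{+}$, and the claim follows.
\end{proof}

When $\beta=b$ is constant, Lemma~\ref{L-basic}(i) gives
\begin{equation}\label{E-mu}
\mu=b+\Lambda(0,\gamma-(m-1)b).
\end{equation}

\subsection{Evaluation of the Mean Cycle Time}

Suppose first that an empty BP needs time $c_1$ to charge, and that each of its $\xi$ units of residual charge saves time $d>0$.

\begin{theorem}\label{T-exact}
Let $\beta=b$ and $\gamma=(c_1-d\xi)^{+}$, where $\xi$ has distribution \eqref{E-xi}. Then
\[
\lambda=\max(a,\ b+df(h)),\qquad h=\frac{c_1-(m-1)b}{d},
\]
where $f$ vanishes on $(-\infty,0]$, is given by \eqref{E-f} at the positive integers, and is affine between consecutive integers.
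\end{theorem}
\begin{proof}
We have $(\gamma-(m-1)b)^{+}=d(h-\xi)^{+}$. By \eqref{E-mu} and Lemma~\ref{L-basic}(i),(iv), $\mu=b+df(h)$. It remains to apply Lemmas~\ref{L-integer}, \ref{L-affine} and~\ref{L-sat}.
\end{proof}

A merit of \eqref{E-KG} is that it does not require a distribution to be specified. The next theorem says exactly what can be concluded from the mean and the range of the charging time.

\begin{theorem}\label{T-range}
Let $\beta=b$ and $0\leq c_0<c<c_1$. If $c_1\leq(m-1)b$, put $\mu^{*}=b$. Otherwise, put $d=c_1-c_0$ and $p=(c-c_0)/d$, let $n$ and $\tau$ be the integer and fractional parts of $(c_1-(m-1)b)/d$, and put
\begin{equation}\label{E-star}
\mu^{*}=\frac{b+c}{m}+\frac{(m-1)p(1-p)d}{m}\left(\frac{1-\tau}{n+(m-1)p}+\frac{\tau}{n+1+(m-1)p}\right).
\end{equation}
As $\gamma$ ranges over all distributions on $[c_0,c_1]$ with mean $c$, the values of the mean cycle time fill exactly the interval
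\[
\max(a,b,(b+c)/m)\leq\lambda\leq\max(a,\mu^{*}).
\]
The right end is attained by the distribution concentrated on $\{c_0,c_1\}$.
\end{theorem}
\begin{proof}
Let $\gamma^{*}$ take the values $c_0$ and $c_1$ and have mean $c$. The proof of Theorem~\ref{T-exact} with $\theta=1$, together with \eqref{E-two}, shows that $\mu=\mu^{*}$ for $\gamma^{*}$. Here we use $c=c_1-qd$, which gives $b+d(h-q)/m=(b+c)/m$. For the constant $\gamma=c$, equation \eqref{E-mu} and Lemma~\ref{L-basic}(iv) give $\mu=\max(b,(b+c)/m)$.

For every admissible $\gamma$ and convex $\psi$, we have $\psi(c)\leq\E\psi(\gamma)\leq\E\psi(\gamma^{*})$. The first inequality is Jensen's, and the second holds because $\psi$ lies below its chord on $[c_0,c_1]$. Both bounds now follow from \eqref{E-mu} and Lemmas~\ref{L-basic}(v) and~\ref{L-sat}. Finally, the times $c+s(\gamma^{*}-c)$ with $0\leq s\leq1$ are admissible. By Lemma~\ref{L-basic}(iii), $\lambda$ is continuous in $s$, so every intermediate value occurs.
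\end{proof}

We can also identify when the deterministic formula remains correct.

\begin{corollary}
Let $\beta=b$, and let $\gamma$ be any charging time with mean $c$. Then $\mu=\max(b,(b+c)/m)$ if $\gamma$ is constant or $\gamma\leq(m-1)b$ w.p.\,1. In all other cases, $\mu$ is strictly larger.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{E-mu} and Lemma~\ref{L-basic}(iv). In the other cases, there is $s\geq(m-1)b$ with $0<\Prob(\gamma>s)<1$. The conditional expectation of $\gamma$ given $\mathbf{1}_{\{\gamma>s\}}$ takes two values $c_0<c_1$, with $c_1>(m-1)b$. By Jensen's inequality and Lemma~\ref{L-basic}(v), $\mu$ is at least the corresponding $\mu^{*}$. By \eqref{E-star}, $\mu^{*}>(b+c)/m$. Also $\mu^{*}=b+df(h)>b$, since $h>0$ and $f$ is nondecreasing, affine on $[0,1]$, and has $f(1)=p/(1+(m-1)p)>0$.
\end{proof}

\subsection{Variance Correction}

We now let both times be random and possibly dependent.

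\begin{theorem}\label{T-var}
Let $\beta$ and $\gamma$ have finite variances, and let $\sigma^{2}$ be the variance of $\beta+\gamma$. Suppose that $c>(m-1)b$, and put
\[
\kappa=\frac{b+c}{m}-b,\qquad Q=\frac{(m-1)\sigma^{2}}{m(c-(m-1)b)}.
\]
\begin{enumerate}[(i)]
\item If $|\beta-b|+|\gamma-c|\leq\Delta$, $\sigma>0$ and $\rho=(\Delta/\kappa)\log(2+\kappa/\sigma)\leq\rho_0$, then
\[
\lambda=\max\Big(a,\ \frac{b+c}{m}+(1+r)Q\Big)\quad\text{with}\quad|r|\leq C\rho.
\]
The positive constants $\rho_0$ and $C$ depend neither on $m$ nor on the distributions.
\item If the times are replaced by $b+\varepsilon(\beta-b)$ and $c+\varepsilon(\gamma-c)$, then, as $\varepsilon\downarrow0$,
\[
\lambda=\max\Big(a,\ \frac{b+c}{m}+\varepsilon^{2}Q\Big)+o(\varepsilon^{2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $U=\beta-b$ and $X=\beta+\gamma-b-c$. Lemmas~\ref{L-sat} and~\ref{L-basic}(i) give $\mu=(b+c)/m+\Lambda(U-\kappa,X)$. In (ii), the same holds with $\varepsilon U$ and $\varepsilon X$. Since $m\kappa=c-(m-1)b$, both parts follow from Lemma~\ref{L-small}.
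\end{proof}

The error bound in (i) is sharp up to the logarithm. Indeed, let $a=0$, $\beta=b$ and $\gamma=c\pm\Delta$ with equal probabilities. Whenever $\tau=0$, formula \eqref{E-star} gives $r=-\Delta/(\kappa+\Delta)$.

The cases excluded from (ii) behave differently. If $c<(m-1)b$, truncate both times to a small fixed neighborhood of their means. Then $\gamma_k\leq\beta_{k-m+1}+\cdots+\beta_{k-1}$, so $t(k)=t(k-1)+\beta_k$ for $k\geq m$, and \eqref{E-trunc} gives $\mu=b+o(\varepsilon^{2})$. If $c=(m-1)b$, the correction is not determined by the variance. For $\beta=b$ and a two-point charging time, \eqref{E-star} then gives $\mu=b+\varepsilon\sigma\sqrt{p(1-p)}/(1+(m-1)p)$.

\subsection{Issuing the First Ready Pack}\label{S-first}

With random charging times, one BP can overtake another. Suppose that the station always issues the BP that is ready first, and let $\gamma_j$ be the duration of the $j$th charging operation started. The departure epochs then satisfy
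\[
\tilde y(k)=\max(x(k),\tilde y(k-1),\tilde z(k))+\beta_k,\qquad\tilde y(k)=0\quad(k\leq0),
\]
where $\tilde z(k)$ is the $k$th smallest of the ready times $w_j=\tilde y(j-m)+\gamma_j$, $1\leq j\leq k+m-1$. This equation is not tropically linear, but our results carry over as follows.

\begin{proposition}
\begin{enumerate}[(i)]
\item We have $\tilde y(k)\leq y(k)$ for all $k$. Thus the upper bound of Theorem~\ref{T-range} holds for $\limsup\tilde y(k)/k$.
\item If $|\gamma_i-\gamma_j|\leq\beta_l$ for all $i,j,l$, then $\tilde y(k)/k\to\lambda$ w.p.\,1. Thus Theorem~\ref{T-range} holds in full if $c_1-c_0\leq b$, and Theorem~\ref{T-var}(i) holds if $3\Delta\leq b$.
\item Theorem~\ref{T-var}(ii) holds for both $\liminf\tilde y(k)/k$ and $\limsup\tilde y(k)/k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By induction, $\tilde z(k)\leq\max_{j\leq k}w_j\leq\max(y(k-1),y(k-m)+\gamma_k)$, which gives $\tilde y(k)\leq y(k)$.

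(ii) For $j>m$ and $i<j$, we have $\tilde y(j-m)\geq\tilde y(i-m)+\beta_{j-m}$, and hence $w_j\geq w_i$. So $\tilde z(k)=w_k$ for $k>m$. From then on, $\tilde y$ and $y$ obey the same recurrence, and their difference stays bounded.

(iii) Truncate the deviations of the scaled times from $b$ and $c$ to $[-b/3,b/3]$. The truncated times satisfy the condition in (ii). Changing a single $\beta_j$ or $\gamma_j$ by $s$ changes every $y(k)$ and $\tilde y(k)$ by at most $|s|$, because maxima and order statistics are nonexpansive in the maximum norm. Only indices $j<k+m$ affect $y(k)$ and $\tilde y(k)$. By the law of large numbers and \eqref{E-trunc}, $\limsup_k|\tilde y(k)-y(k)|/k=o(\varepsilon^{2})$.
\end{proof}

\section{Example of an Application Problem}\label{S-example}

Consider the problem of finding the least number of BPs with which the station keeps pace with demand, in the sense that $\lambda=a$. We take the values $a=25$, $b=5$ and $c=100$ used in \cite{KG}, but assume only that the charging time has mean $100$ and lies in $[40,160]$. Theorem~\ref{T-range} gives the following extreme values of $\mu$.
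\[
\begin{array}{c|ccc}
m&4&5&6\\\hline
\text{least value }\max(b,(b+c)/m)&26.25&21.00&17.50\\
\text{greatest value }\mu^{*}&34.71&28.67&24.44
\end{array}
\]
Formula \eqref{E-KG} suggests that five BPs are enough. With five BPs, however, the mean cycle time can be as large as $28.67$, and the queue of EVs then grows without bound. Six is the least number that is sufficient for every admissible distribution.

\section{Conclusions}\label{S-concl}

We have extended the formula of Krivulin and Garg to random charging times and any number of BPs. A product-form invariant measure and a concavity argument give the mean cycle time in closed form for a family of distributions. This family contains the extremal distribution for a given mean and range, which yields the best possible bounds under that information. It also serves as the reference case for the variance correction, which holds for general swapping and charging times.

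Several questions remain open. We have no closed form for an arbitrary distribution, and Theorem~\ref{T-range} requires a constant swapping time. We do not know whether the logarithm in Theorem~\ref{T-var}(i) can be removed. The exact range under the first-ready rule when $c_1-c_0>b$, and stations with fewer chargers than BPs, are also left for future work.

\end{document}
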